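# The Optimal Running Time of Coded Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu *et al.* [1] suggested that a distributed optimization algorithm can outrun its stragglers by using low-rank approximations of the data, which a suitable code delivers before the slow processors finish. We determine how much can be gained in this way, or by any other use of linear codes. For a convex quadratic plus an arbitrary convex term, in high dimension, the least expected time to reach accuracy $\varepsilon$ is, up to universal constant factors,
$$\frac{R}{\sqrt\varepsilon}\sum_j\big(\theta(j)-\theta(j-1)\big)\,\sigma_j .$$
Here $R$ bounds the norm of a solution, $\theta(j)$ measures the time needed to hear from $j$ processors, and $\sigma_j$ bounds the singular values that do not fit on $j-1$ processors. The formula holds for every i.i.d. latency distribution at storage redundancy two or more, and for adversarial latencies at any redundancy. The converse covers all linear codes and all adaptive randomized algorithms that work in rounds. As an application, we show that under shifted exponential latencies no linear code beats a weighted replication scheme by more than a constant factor, even asynchronously.

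## I. Introduction

Large optimization problems are often solved by spreading a data matrix over many processors and asking them for matrix-vector products. A few slow processors can then hold up every iteration. Lee *et al.* [2] showed that an MDS code removes the need to wait for them. Ferdinand and Draper [3] refined the code so that early answers already give an approximate product. Zhu *et al.* [1] combined such a code with an algorithm that passes through truncated singular value decompositions of growing rank. They observed a speedup numerically and left open the choice of approximations, code parameters and schedule. The underlying question is how fast the optimization problem can be solved when all of these are chosen freely.

To our knowledge, earlier work does not answer this question. Encoded optimization [4], [5] analyzes particular algorithms. Converses such as [6] concern a single exact gradient, which an optimizer need never compute. Lower bounds for quadratics [7]–[10] count products with the whole matrix, and those for finite sums [11] count queries to uncoded terms. Trade-offs between rounds and linear measurements have been studied for matrix recovery [12], and optimal running times are known for uncoded stochastic gradient methods [13].

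In this paper we find the optimal running time, up to universal constants, as a function of the singular values and the latency law. The main contribution is the converse. A coded processor may mix all singular directions, so one answer can help with many parts of the spectrum and can also cancel interference in older answers. We show that these effects obey a single budget.

The matching scheme is assembled from known ideas. Its code is the approximate MatDot code of Jeong *et al.* [14], decoded successively in the manner of Kiani and Draper [15]. Its iteration is a stochastic primal-dual method of the type in [16], [17], with the square-root sampling of [18]. Upper bounds involving sums of square roots of Hessian eigenvalues also appear in zeroth-order optimization [19]. We prove the version that we need.

## II. The Randomized Approximation Method: an Overview

As in [1], the problem is
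$$\text{minimize }\ \Phi(x)=\tfrac12\|Fx\|^2+g(x),\qquad x\in\mathbb R^m, \tag{1}$$
where $g$ is closed, proper and convex. Any linear term is included in $g$, so (1) covers the lasso and constrained least squares.

There are $L$ processors, each able to store $n$ rows of length $m$. The left singular vectors of $F$ do not affect (1), so we write $F=\Sigma V^T$. Here $\Sigma$ is diagonal and $V\in\mathbb R^{m\times d}$ has orthonormal columns, with $d=qn$. Split $V^T$ into blocks $A_1,\dots,A_q$ of $n$ rows, and split $F$ correspondingly into blocks $F_j=\Sigma_jA_j$.

Fix $\sigma_1\ge\dots\ge\sigma_q>0$ and $R>0$. An *instance* is a problem (1), in any dimension $m$, that satisfies $\|\Sigma_j\|\le\sigma_j$ for all $j$ and has a minimizer of norm at most $R$.

In [1] the rank of the approximation grows from phase to phase. We instead redraw the approximation at every iteration and keep a memory $y_j$ of each block's product. Block $j$ is used with probability $p_j$. Given $\beta>0$, put $\eta=8\beta^2$ and
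$$\Omega_{t,j}=\frac{t(t+1)}2+\frac2{p_j^2},\qquad \gamma_{t,j}=\frac{t}{p_j\Omega_{t,j}},\qquad h_{t,j}=\min\Big\{\frac t{p_j},\frac4{p_j^2}\Big\}.$$
Multiplication by $\gamma_t$ or $h_t$ is blockwise.

> **Algorithm 1.** Start with $z_0=0$ and $y_0=\omega_0=0$. For $t=1,\dots,T$:
>
> 1. Set $z_t=\operatorname{prox}_{(t/\eta)g}\big(z_{t-1}-F^T(t\,y_{t-1}+h_{t-1}\omega_{t-1})/\eta\big)$.
> 2. Independently of the past, draw $J_t\subseteq\{1,\dots,q\}$ with $\Pr(j\in J_t)=p_j$.
> 3. Set $\omega_{t,j}=F_jz_t-y_{t-1,j}$ for $j\in J_t$, and $\omega_{t,j}=0$ otherwise.
> 4. Set $y_t=y_{t-1}+\gamma_t\omega_t$.
>
> Output $\hat x=\sum_t t\,z_t\big/\sum_t t$.

If $F^Ty_t$ is updated incrementally, an iteration needs one product and two transposed products, all involving only the blocks in $J_t$. The events $\{j\in J_t\}$ may be arbitrarily correlated.

**Lemma 1.** *If $\sigma_j\le\beta p_j$ and $T\ge1/p_j$ for all $j$, then*
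$$\mathbb E\,\Phi(\hat x)-\min\Phi\le204\,\beta^2R^2/T^2 .$$
*Suppose each product with blocks of $V^T$, or with their transpose, has error at most $\delta'\le1$ times the norm of its input. Then the bound grows by $O(\delta')$, with a constant depending only on $T$, $\beta$, $R$ and the $p_j$.*

*Proof.* See Appendix A.

## III. Coding for Distributed Optimization

The user knows $\Sigma$ and $g$ and has unlimited computing power, but learns about $V$ only from the processors.

**Codes and tasks.** In a *linear code*, processor $i$ stores $B_i=G_iV^T$. The matrix $G_i\in\mathbb R^{n\times d}$ is any function of $(\Sigma,g,m)$. This includes replication, linear encodings of the rows of $F$, and the layered code of [1].

A *task* consists of a vector $x$ and a map $\varphi:\mathbb R^n\to\mathbb R^n$. The processor returns $a=B_ix$ and $B_i^T\varphi(a)$. Each product may carry an arbitrary rounding error of at most $\delta\|B_i\|$ times the norm of its input. The designer may take $\delta>0$ as small as desired, but fixes it before the instance is chosen.

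**Rounds.** In each round the user hands out at most one task per processor, waits, and then cancels the unfinished tasks. The tasks may depend on earlier rounds and on private randomness. The decision to stop waiting may also depend on the arrival times observed so far in the round.

**Latencies.** We consider two models, and set $\theta(0)=0$ in both.

* *Random model.* Task latencies are positive and i.i.d. with distribution function $\pi$, and $q\le L/2$. For $x>0$ define
$$\theta(x)=\inf_{t:\,\pi(t)>0}\ t\Big(1+\frac{x}{L\pi(t)}\Big). \tag{2}$$
* *Adversarial model.* In each round an adversary assigns the latencies $0<\tau_1\le\dots\le\tau_L$ to the processors in any order, and $q\le L$. Define $\theta(j)=\tau_j$.

A scheme consists of a precision $\delta$, a code and a strategy for the user. It is *$\varepsilon$-accurate* if $\mathbb E\Phi(\hat x)-\min\Phi\le\varepsilon$ for every instance, all admissible rounding errors and every adversary. Let $\mathcal T(\varepsilon)$ be the infimum of the worst-case expected running time over $\varepsilon$-accurate schemes. Finally, let
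$$\|\sigma\|_\theta=\sum_{j=1}^q\big(\theta(j)-\theta(j-1)\big)\sigma_j .$$

The next lemma explains definition (2).

**Lemma 2.** *In the random model the following hold.*

*(a) For $\ell\le L/2$, the infimum of the expected time needed to collect answers from $\ell$ distinct processors is at most $2\theta(\ell)$.*

*(b) If a round has duration $D$ and yields $s$ answers, then $\mathbb E\,\theta(s)\le8\,\mathbb ED$, conditionally on earlier rounds.*

*Proof.* See Appendix B.

### A. The coding scheme

**Coding scheme:** For a small $\rho>0$, processor $i$ stores
$$B_i=\sum_{j=1}^q(\rho i)^{j-1}A_j. \tag{3}$$

The answers $B_ix$ are values of a polynomial with coefficients $A_1x,\dots,A_qx$. The user interpolates any $\ell$ answers by a polynomial of degree less than $\ell$. Its coefficients approximate $A_1x,\dots,A_\ell x$.

To obtain $\sum_{j\le\ell}A_j^Tw_j$, the user asks for $B_i^T\sum_{j\le\ell}(\rho i)^{\ell-j}w_j$. These are values of a polynomial whose coefficient of degree $\ell-1$ is the desired vector. The user again interpolates any $\ell$ answers.

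Algorithm 1 is run with $J_t=\{1,\dots,\ell_t\}$, where
$$\Pr(\ell_t\ge j)=\sigma_j/\sigma_1. \tag{4}$$

**Example:** For $q=2$ we have $B_i=A_1+\rho iA_2$. One answer gives $A_1x$ up to $O(\rho)\|x\|$. Two answers give both $A_1x$ and $A_2x$. The user waits for a second answer with probability $\sigma_2/\sigma_1$.

**Theorem 1 (Coding scheme).** *In both latency models, for every $n$ and every $0<\varepsilon\le\sigma_q^2R^2$,*
$$\mathcal T(\varepsilon)\le132\,\|\sigma\|_\theta\,R/\sqrt\varepsilon .$$

*Proof.* See Appendix B.

*Remark 1.* Neither (3) nor (4) depends on the latencies. Every further answer yields $n$ further rows of $V^T$. To do the same exactly, the code of [1] needs at least $1+\frac12+\dots+\frac1q$ times as much storage. On the other hand, decoding (3) is ill-conditioned and needs a small $\delta$. Section IV-A gives a scheme without decoding for the standard latency law.

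### B. The converse

No other linear code or algorithm does better by more than a constant factor.

**Theorem 2 (Converse for linear codes).** *There is a universal $c>0$ with the following property. In either latency model, fix $L$, the latencies, $\sigma$, $R$ and $0<\varepsilon\le c\,\sigma_q^2R^2$. For all sufficiently large $n$,*
$$\mathcal T(\varepsilon)\ge c\,\|\sigma\|_\theta\,R/\sqrt\varepsilon .$$

*Proof.* See Appendices C and D.

The proof hides an independent Gaussian matrix at each scale of the spectrum and asks for an approximate null vector of each. A round makes at most a bounded amount of progress on any one matrix. If it reveals $\iota$ dimensions of information about a $K\times K$ matrix, it makes only $O(\iota/K)$ progress. Each answer adds only $O(n)$ dimensions in total over all the matrices.

*Remark 2.* Large $n$ is needed, as in the classical bounds [7], because $n$ transposed products reveal $B_i$. The hard $g$ is the indicator of a convex set. The converse therefore concerns the class (1), and we do not claim it for the lasso alone.

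*Remark 3.* The converse uses rounding errors only to make the columns of $V$ exactly orthonormal. If instances need only satisfy $\|V\|\le1$, both theorems hold in exact arithmetic.

## IV. The Optimal Running Time: Examples

### A. Shifted exponential latencies

Let each latency be $t_0\ge0$ plus an exponential variable of rate $\mu$. This is the model of [2], and [1] uses $t_0=0$. For $0<x\le L$,
$$t_0+\frac{x}{\mu L}\le\theta(x)\le3\Big(t_0+\frac x{\mu L}\Big).$$
The first inequality follows from $1-e^{-u}\le u$. The second follows by taking $t=t_0+x/(\mu L)$ in (2). With $\bar\sigma=\sum_j\sigma_j$, the two theorems give
$$\mathcal T(\varepsilon)\asymp\Big(t_0\sigma_1+\frac{\bar\sigma}{\mu L}\Big)\frac R{\sqrt\varepsilon}. \tag{5}$$

If the singular values are sorted and $\sigma_j=\|\Sigma_j\|$, then $\|F\|_*/n\le\bar\sigma\le\|F\|+\|F\|_*/n$. Thus the fixed delay is multiplied by the operator norm of $F$, and the random delay essentially by its nuclear norm.

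**Corollary 1 (Replication is optimal).** *The order (5) is attained by storing uncoded copies of $A_j$ on $\lceil L\sigma_j/(2\bar\sigma)\rceil$ processors.*

*Proof.* This uses at most $L/2+q\le L$ processors. Give each iteration one round of length $t_0+2\bar\sigma/(\mu L\sigma_1)$. A processor holding $A_j$ returns $A_jz_t$ and $F_j^T(F_jz_t-y_{t-1,j})$ in a single task. This suffices because $\gamma_{t,j}$ and $h_{t,j}$ are scalars.

Let $J_t$ be the set of blocks for which an answer arrives. Then $p_j\ge1-e^{-\sigma_j/\sigma_1}\ge\sigma_j/(2\sigma_1)$. Apply Lemma 1 with $\beta=2\sigma_1$ and $T=\lceil42\sigma_1R/\sqrt\varepsilon\rceil$. ∎

For one exact product, MDS codes beat replication by a factor of order $\log L$ [2]. By Corollary 1, this advantage disappears when the goal is to solve (1).

### B. Asynchronous operation

Suppose that in the random model the user may start or cancel a task on any processor at any moment, using everything received so far.

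**Corollary 2.** *Under the hypotheses of Theorem 2, every $\varepsilon$-accurate asynchronous scheme has worst-case expected time at least*
$$c\,\frac R{\sqrt\varepsilon}\,\max_{\ell\le q}\ \theta(\ell)\,\frac{\sigma_1+\dots+\sigma_\ell}{\ell}.$$
*Hence asynchrony saves at most a factor $O(1+\log q)$ for any latency law, and at most a constant factor for shifted exponential latencies.*

*Proof.* See Appendix E.

### C. The size of the gain

An accelerated gradient method with exactly coded gradients has a guarantee of order $\theta(q)\sigma_1R/\sqrt\varepsilon$. The optimal time is smaller by a factor of order $\theta(q)\sigma_1/\|\sigma\|_\theta$.

*Example 1.* Take exponential latencies and $\sigma_j=j^{-a}$. The factor has order $q^a$ for $0\le a<1$, order $q/\log q$ for $a=1$, and order $q$ for $a>1$. For a flat spectrum, approximation gains at most a constant.

*Example 2.* Take $\pi(t)=t^2$ on $[0,1]$, so that $\theta(j)=2\sqrt{j/L}$, and take $\sigma_j=j^{-1/2}$. The factor has order $\sqrt q/\log q$.

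## V. Appendix

### A. Proof of Lemma 1

Let $x^*$ be a minimizer with $\|x^*\|\le R$. Put $Z_t=z_t-x^*$ and $Y_t=y_t-Fx^*$, with the convention $Z_{T+1}=0$. By optimality of $x^*$,
$$\tilde g(z):=g(z)-g(x^*)+\langle Fx^*,F(z-x^*)\rangle\ge0 .$$
The proximal step minimizes an $\eta$-strongly convex function, so
$$t\tilde g(z_t)+\langle tY_{t-1}+h_{t-1}\omega_{t-1},FZ_t\rangle\le\tfrac\eta2\big(\|Z_{t-1}\|^2-\|Z_t\|^2-\|Z_t-Z_{t-1}\|^2\big).$$
Since $\sigma_j^2h_{t,j}\le4\beta^2$, Young's inequality gives
$$|\langle h_t\omega_t,F(Z_{t+1}-Z_t)\rangle|\le\tfrac14\sum_jh_{t,j}\|\omega_{t,j}\|^2+\tfrac\eta2\|Z_{t+1}-Z_t\|^2 .$$
Summing over $t$, we get
$$\sum_t t\tilde g(z_t)+\sum_t\langle tY_{t-1}+h_t\omega_t,FZ_t\rangle-\tfrac14\sum_{t,j}h_{t,j}\|\omega_{t,j}\|^2\le4\beta^2R^2. \tag{6}$$

Fix a block $j$ and suppress its index. Put
$$\vartheta_t=\min\{1,4/(pt)\},\qquad\vartheta_0=1,\qquad b_t=\Omega_t(1+\vartheta_t)/2 .$$
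Then $h_t=t\vartheta_t/p$. Also $\gamma_t\le\vartheta_t/2$, because $\Omega_t\ge\max\{t^2/2,\,2t/p\}$. As $\vartheta_t$ is nonincreasing, it follows that
$$2pb_t\gamma_t=t+ph_t,\qquad b_t-b_{t-1}\le t,\qquad b_t\gamma_t^2\le h_t/2 .$$
Let $e_t=F_jZ_t-Y_{t-1}$. Given the past, $\omega_t$ equals $e_t$ with probability $p$ and is zero otherwise. Expanding $\|Y_{t-1}+\gamma_t\omega_t\|^2$ gives
$$\begin{aligned}\mathbb E\langle tY_{t-1}+h_t\omega_t,F_jZ_t\rangle&=\mathbb E\big[b_t\|Y_t\|^2-(b_t-t)\|Y_{t-1}\|^2+(h_t-b_t\gamma_t^2)\|\omega_t\|^2\big]\\&\ge\mathbb E\big[b_t\|Y_t\|^2-b_{t-1}\|Y_{t-1}\|^2+\tfrac12h_t\|\omega_t\|^2\big].\end{aligned}$$
Moreover, $\sum_jb_{0,j}\|Y_{0,j}\|^2=2\sum_j\|F_jx^*\|^2/p_j^2\le2\beta^2R^2$. Hence (6) yields
$$\mathbb E\Big[\sum_tt\tilde g(z_t)+\sum_jb_{T,j}\|Y_{T,j}\|^2+\tfrac14\sum_{t,j}h_{t,j}\|\omega_{t,j}\|^2\Big]\le6\beta^2R^2. \tag{7}$$

Let $\Lambda=T(T+1)/2$. In each block, $\Omega_tY_t=\Omega_{t-1}Y_{t-1}+tF_jZ_t+t(\omega_t/p-e_t)$. Therefore
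$$\Lambda F_j(\hat x-x^*)=\Omega_TY_T-\Omega_0Y_0-\sum_tt(\omega_t/p-e_t).$$
The last sum is a martingale with second moment at most $\sum_t(t/p)^2\,\mathbb E\|\omega_t\|^2$. From $T\ge1/p$ we get $(t/p)^2\le2\Lambda h_t$, $\Omega_0^2\le4\Lambda b_0$ and $\Omega_T^2\le10\Lambda b_T$. Thus
$$\tfrac\Lambda2\,\mathbb E\|F(\hat x-x^*)\|^2\le15\,\mathbb E\sum_jb_{T,j}\|Y_{T,j}\|^2+12\beta^2R^2+3\,\mathbb E\sum_{t,j}h_{t,j}\|\omega_{t,j}\|^2. \tag{8}$$

By convexity, $\Phi(\hat x)\le\bar\Phi:=\frac12\|F\hat x\|^2+\frac1\Lambda\sum_tt\,g(z_t)$. We also have
$$\Lambda(\bar\Phi-\min\Phi)=\sum_tt\tilde g(z_t)+\tfrac\Lambda2\|F(\hat x-x^*)\|^2 .$$
By (7) and (8), this has expectation at most $102\beta^2R^2$. This proves the first claim.

For the second claim, compare the exact and perturbed runs with the same sets $J_t$. The proximal map is nonexpansive and sends $x^*-tF^TFx^*/\eta$ to $x^*$. All other steps are linear. By induction, the iterates of both runs are $O(1)$ and differ by $O(\delta')$.

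The proximal step supplies a subgradient of $g$ of norm $O(1)$ at each perturbed $z_t$. So the value of $g$ there exceeds its value in the exact run by at most $O(\delta')$. The same then holds for $\bar\Phi$. ∎

### B. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* (a) Repeat the same tasks in rounds of length $t$. Each attempt at a processor not yet heard from succeeds with probability $\pi(t)$, so $\ell/\pi(t)$ attempts are needed on average. Each round makes at least $L/2$ such attempts. The expected time is therefore at most $t\big(1+2\ell/(L\pi(t))\big)$. Take the infimum over $t$.

(b) By (2), $\theta$ is concave and nondecreasing on $[0,\infty)$ with $\theta(0)=0$. Hence it is subadditive. Also $\theta(L\pi(t))\le2t$.

For $k\in\mathbb Z$, let $s_k$ count the latencies in $(2^{k-1},2^k]$. The arrivals up to time $2^{k-1}$, together with the user's randomness, determine whether $D>2^{k-1}$. Given these, $s_k$ has mean at most $L\pi(2^k)$. Subadditivity and Jensen's inequality give
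$$\mathbb E\theta(s)\le\sum_k\mathbb E\big[\mathbf 1_{D>2^{k-1}}\,\theta(s_k)\big]\le\sum_k2^{k+1}\Pr(D>2^{k-1})\le8\,\mathbb ED.\qquad∎$$

*Proof of Theorem 1.* Interpolate the monomial $\alpha^k$, with $k\ge\ell$, at any $\ell$ of the points $\rho i$. By homogeneity, the coefficient of $\alpha^j$ in the interpolant is a constant times $\rho^{k-j}$, which is $O(\rho)$. So both decoders have error $O(\rho)$ times the norm of the input, with a constant depending only on $L$. Choosing first $\rho$ and then $\delta$ makes $\delta'$ in Lemma 1 as small as we wish.

Take $p_j=\sigma_j/\sigma_1$, $\beta=\sigma_1$ and $T=\lceil21\sigma_1R/\sqrt\varepsilon\rceil\le22\sigma_1R/\sqrt\varepsilon$. Then $T\ge1/p_q$, and Lemma 1 shows that the scheme is $\varepsilon$-accurate.

An iteration collects $\ell_t$ answers three times. By (4), $\mathbb E\theta(\ell_t)=\|\sigma\|_\theta/\sigma_1$. One collection takes time $\theta(\ell_t)$ in the adversarial model, and Lemma 2(a) applies in the random model. Hence $\mathcal T(\varepsilon)\le6T\|\sigma\|_\theta/\sigma_1$. ∎

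### C. Finding approximate null vectors

The first lemma is deterministic. It is in the spirit of the inequality of Haagerup and de la Harpe for nilpotent contractions [20].

**Lemma 3.** *Let $N$ be a strictly upper triangular matrix with $\|N\|\le1$. Split its indices into $k$ intervals, and let $Z$ be the sum of the squared entries in the corresponding diagonal blocks. Then every vector $u$ satisfies*
$$u_1^2\le32(k+2Z)\,\|u-Nu\|^2 .$$

*Proof.* Let $y=u-Nu$. For an interval $I=[a,b)$, let $N'$ be the restriction of $N$ to indices at least $a$. The quadratic form $Q(v)=\|v\|^2-\|N'v\|^2$ is positive semidefinite.

For $i\ge a$, triangularity shows that $N'u_{\ge i}$ agrees with $u-y$ in all coordinates from $i$ on. Hence $Q(u_{\ge i})\le2\|u\|\|y\|$. Since $u_I=u_{\ge a}-u_{\ge b}$,
$$\|u_I\|^2-\|N_{II}u_I\|^2=Q(u_I)\le8\|u\|\|y\|.$$
So $\|u_I\|^2\le16\|u\|\|y\|$ whenever $\|N_{II}\|_F^2\le\frac12$.

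Cut each of the $k$ intervals greedily into maximal pieces with $\|N_{II}\|_F^2\le\frac12$. If a piece is not last in its interval, adding the next index gives a block whose squared entries sum to more than $\frac12$. These enlarged blocks share no off-diagonal entries. There are thus at most $k+2Z$ pieces. Summing over them gives $\|u\|\le16(k+2Z)\|y\|$.

Finally, the first column of $N$ is zero, so $u_1^2\le\|u\|^2-\|Nu\|^2\le2\|u\|\|y\|$. ∎

**The game.** Let $M_r$ be finitely many independent $K_r\times K_r$ matrices with i.i.d. $\mathcal N(0,1/K_r)$ entries. A player with independent randomness may make two kinds of query.

* A *right query* specifies vectors $(x_r)_r$ and $n$ linear functionals. It returns their values at the concatenated vector $(M_rx_r)_r$.
* A *left query* specifies vectors $(w_r)_r$ and returns every $M_r^Tw_r$.

The queries come in $T$ batches. Batch $t$ has $s_t\le L$ queries and is chosen from the answers to earlier batches. For given integers $D_r\ge1$, the player finally outputs vectors
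$$\hat x_r\in\mathcal K_r:=\{x:\ \langle e_1,x\rangle=1,\ \|x\|^2\le D_r\}.$$
Below, $o(1)$ refers to $n\to\infty$ and all $K_r\to\infty$, with $L$, $T$, the $D_r$ and the number of matrices fixed. It is uniform over strategies.

**Lemma 4.** *(a) We have $\mathbb E\min_{x\in\mathcal K_r}\|M_rx\|^2\le1/D_r+o(1)$.*

*(b) For every strategy there are random variables $\iota_{r,t}\ge0$ with $\sum_r\iota_{r,t}\le ns_t$ such that, for each $r$,*
$$\mathbb E\|M_r\hat x_r\|^2\ge\frac1{32(1+4\nu_r)}-o(1),\qquad\text{where }\ \nu_r:=\mathbb E\sum_t\min\Big\{1,\frac{\iota_{r,t}}{K_r}\Big\}. \tag{9}$$

*Proof.* **Step 1: revealing the matrices.** Give each batch $L$ slots, some possibly empty. Add an initial slot, and a final slot for the output. There are $H=LT+2$ slots. Let $t(a)$ be the batch of slot $a$, with $t(1)=0$ and $t(H)=T+1$.

For each $r$, whose index we suppress, we build orthonormal vectors $x_1,\dots,x_H$. We also build orthogonal vectors $v_1,\dots,v_H$, each of norm $0$ or $1$. Let $P_a$ and $\Pi_a$ project onto the spans of the first $a$ vectors in the two lists. Start with $x_1=e_1$ and $v_1=\xi_1=0$.

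* If slot $a$ is a left query $w$ with $(I-\Pi_{a-1})w\ne0$, let $v_a$ be this vector normalized. Set $\xi_a=(I-P_{a-1})M^Tv_a$ and $x_a=\xi_a/\|\xi_a\|$.
* Otherwise set $v_a=\xi_a=0$. Choose $x_a$ by a fixed rule so that the right query or output in that slot, if any, lies in the range of $P_a$.

Put $f_a=(I-\Pi_a)Mx_a$. Since $M^Tv_b$ lies in the range of $P_b$,
$$Mx_a=f_a+\|\xi_a\|v_a,\qquad M^Tv_b=\xi_b+\sum_{a<b}\langle f_a,v_b\rangle x_a. \tag{10}$$

We use the standard Gaussian conditioning argument, as in [9]. Each step reveals the matrix along a direction determined by what was revealed before. Orthogonal components of a Gaussian matrix are independent, so by induction the unrevealed part $(I-\Pi_a)M(I-P_a)$ remains a fresh Gaussian matrix on its subspaces. We may therefore generate
$$\xi_a=(I-P_{a-1})\xi_a'/\sqrt K\quad(\text{when }v_a\neq0),\qquad f_a=(I-\Pi_a)\zeta_a/\sqrt K$$
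from standard Gaussian vectors $\xi'_{r,a}$ and $\zeta_{r,a}$, all independent.

Each of these projectors has rank at most $H$ and is independent of the vector it acts on. Hence $\Gamma=[f_1,\dots,f_H]$ satisfies $\Gamma^T\Gamma=I+o(1)$, and $\|\xi_a\|=\|v_a\|+o(1)$, in probability.

**Step 2: part (a).** Run this construction with the left query $w=f_{a-1}$ in slots $a=2,\dots,D$. The conditioning argument still applies. By (10), $Mx_a=f_a+f_{a-1}+o(1)$, with $f_0=0$. The vector
$$x=\sum_{a\le D}(-1)^{a-1}\Big(1-\frac{a-1}D\Big)x_a$$
lies in $\mathcal K$, and $Mx=\frac1D\sum_{a\le D}(-1)^{a-1}f_a+o(1)$. So $\|Mx\|^2\to1/D$ in probability. The minimum is at most $\|Me_1\|^2$, which has a bounded second moment. Part (a) follows.

**Step 3: the information budget.** Let $\zeta$ be the concatenation of all $\zeta_{r,a}$. Let $\mathcal F_0$ be generated by the player's randomness and all the $\xi'_{r,a}$.

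By (10), each query amounts to at most $n$ linear measurements of $\zeta$. For a left query in slot $b$, these are the boundedly many numbers $\langle\zeta_{r,a},v_{r,b}\rangle$ with $a<b$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and the measurements of the first $t$ batches.

By induction, the vectors $x_a,v_a$ and the measured functionals of batch $t$ are $\mathcal F_{t-1}$-measurable. These functionals involve only the $\zeta_{r,a}$ with $t(a)\le t$.

Let $Q_t$ project onto the span of the functionals of the first $t$ batches. Given $\mathcal F_t$, the law of $\zeta$ is $\mathcal N(Q_t\zeta,\,I-Q_t)$. Given $\mathcal F_{t-1}$, the increment $\Delta_t=(Q_t-Q_{t-1})\zeta$ is centered with covariance $Q_t-Q_{t-1}$.

Define $\iota_{r,t}$ as the trace of the diagonal block of $Q_t-Q_{t-1}$ that belongs to $M_r$. This projector has rank at most $ns_t$, so $\sum_r\iota_{r,t}\le ns_t$.

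**Step 4: little information gives little correlation.** Fix $r$. Call batch $t$ *heavy* if $\iota_{r,t}>K$, and *light* otherwise. Whether it is heavy is $\mathcal F_{t-1}$-measurable. Cut the sequence of slots after each heavy batch, and let $k$ be the number of resulting intervals. Let $Z$ be the sum of
$$\langle f_a,v_b\rangle^2=\langle\zeta_a,v_b\rangle^2/K$$
over pairs $a<b$ in the same interval.

Let $m_{a,t}$ be the sum of the $(r,a)$ components of $\Delta_{t'}$ over light batches $t'\le t$. It is a martingale in $t$, and
$$\mathbb E\sum_a\|m_{a,T}\|^2=\mathbb E\sum_{t\text{ light}}\iota_{r,t}.$$

If $a<b$ lie in the same interval, every batch $t$ with $t(a)\le t<t(b)$ is light. Therefore
$$\langle\zeta_a,v_b\rangle=\langle m_{a,t(b)-1},v_b\rangle+\big\langle((I-Q_{t(b)-1})\zeta)_{r,a},\,v_b\big\rangle .$$
The vector $v_b$ is $\mathcal F_{t(b)-1}$-measurable. So the second term has second moment at most $1$, and the first term is a conditional expectation of $\langle m_{a,T},v_b\rangle$. Jensen's inequality, followed by Bessel's inequality in $b$, gives
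$$\mathbb EZ\le\frac2K\Big(\mathbb E\sum_{t\text{ light}}\iota_{r,t}+H^2\Big).$$
Since $k-1$ is the number of heavy batches, $\mathbb E(k+2Z)\le1+4\nu_r+o(1)$.

**Step 5: part (b).** Let $U=[v_1,\dots,v_H]$ and $N=-\Gamma^TU/\max\{1,\|\Gamma\|\}$. Since $f_a\perp v_b$ for $b\le a$, the matrix $N$ is strictly upper triangular. Also $\|Nu\|\le\|Uu\|\le\|u\|$ for every $u$. The squared entries in its diagonal blocks sum to at most $Z$.

Write $\hat x=\sum_au_ax_a$, so that $u_1=1$ and $\|u\|^2\le D$. By (10) and Lemma 3, up to errors tending to zero in probability,
$$\|M\hat x\|^2=\|u\|^2-2\langle u,Nu\rangle+\|Uu\|^2\ge\|u-Nu\|^2\ge\frac1{32(k+2Z)}.$$
The left side is nonnegative and the right side is at most $1$. So the errors cost only $o(1)$ in expectation. Jensen's inequality and Step 4 give (9). ∎

### D. Proof of Theorem 2

We prove a bound that holds even if the user chooses which processors answer. A *procedure* uses a linear code and executes tasks in nonempty groups, with at most one task per processor in a group. Each group is determined by earlier answers and independent randomness.

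**Proposition 1.** *Let $\psi$ be nondecreasing with $\psi(0)=0<\psi(1)$. Charge a group that uses the processor set $I$ in one of two ways:*

*(a) $\psi(|I|)$, where $\psi$ is also concave;*

*(b) $\psi(\max I)$.*

*If $\sqrt\varepsilon\le\sigma_qR/7000$ and $n$ is large enough, every $\varepsilon$-accurate procedure has worst-case expected cost at least $c\|\sigma\|_\psi R/\sqrt\varepsilon$, for a universal $c>0$.*

*Proof.* Let $\mathcal C$ be the worst-case expected cost. We may assume $\mathcal C\le\|\sigma\|_\psi R/\sqrt\varepsilon$.

**Step 1: the instance.** Take $\Sigma_j=\sigma_jI$. Steps 4 and 5 will choose weights $w_r\ge0$, values $\lambda_r\in[\sigma_q,\sigma_1]$ and matrices $E_r\in\mathbb R^{d\times K_r}$ with three properties:

* The concatenation $[E_r]_r$ has norm at most $1$.
* The matrices $\Sigma E_r/\lambda_r$ are isometries with mutually orthogonal ranges.
* $W:=\sum_rw_r\lambda_r\ge\|\sigma\|_\psi$.

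Discard the indices with $w_r=0$, and put
$$\alpha_r=\frac{w_r\lambda_r}W,\qquad\kappa_r=\frac{\lambda_rR}{\sqrt\varepsilon},\qquad D_r=\lceil\kappa_r\rceil,\qquad b_r=R\sqrt{\alpha_r/D_r}.$$

Let $X=\frac13[E_rM_r]_r$. We have $\Pr(\|M_r\|>2+s)\le e^{-K_rs^2/2}$ for $s>0$ [21]. So $\|X\|\le1$ with probability $1-o(1)$. On that event, use the standard dilation
$$V^T=[X,\ X'],\qquad X'=(I-XX^T)^{1/2}O .$$
Here $O$ is an independent, uniformly random $d\times m'$ matrix with orthonormal rows, and $m'=d+\lceil nd/\delta^2\rceil$. Then $V^TV=I$.

Let $g$ be the indicator of the set of points $((b_rx_r)_r,\,0)$ with $x_r\in\mathcal K_r$. This set is convex and compact, and its points have norm at most $R$. On it,
$$\Phi=\frac\varepsilon{18}\sum_r\frac{\alpha_r\kappa_r^2}{D_r}\|M_rx_r\|^2. \tag{11}$$

**Step 2: reduction to the game.** The player simulates a group of $s$ tasks by a batch of $s$ right queries followed by a batch of $s$ left queries.

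Let $\mathcal U$ be the span of the vectors $G_i^Tu$ over all transposed products $B_i^Tu$ answered so far. The player maintains the maps $X^T$ and $X'^T$ on $\mathcal U$. Let $\mathcal Y=X'^T\mathcal U$. The answers described below depend on $O$ only through $X'^T|_{\mathcal U}$. Hence, given $X$ and the past, the law of $O$ is invariant under orthogonal maps of $\mathbb R^{m'}$ that fix $\mathcal Y$ pointwise.

For a transposed product with $w=G_i^Tu$, one left query gives $X^Tw$. The identity
$$\langle X'^Tw,X'^Tw'\rangle=\langle w,w'\rangle-\langle X^Tw,X^Tw'\rangle$$
determines the norm of $X'^Tw$ and its projection onto $\mathcal Y$. Its remaining direction is uniform in $\mathcal Y^\perp$, and the player samples it.

For a product with $(x,x')$, the player finds $w\in\mathcal U$ with $X'^Tw=P_{\mathcal Y}x'$ and reports
$$G_i(Xx+X'P_{\mathcal Y}x')=G_iX(x-X^Tw)+G_iw .$$
This takes one right query. The omitted term has norm at most $\|B_i\|\,\|O(I-P_{\mathcal Y})x'\|$. By the invariance above, given the past,
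$$\mathbb E\|O(I-P_{\mathcal Y})x'\|^2\le\frac{d\,\|x'\|^2}{m'-d}\le\frac{\delta^2\|x'\|^2}{n}.$$
So the omitted term is an admissible rounding error except with probability $1/n$.

The player stops after $T$ groups, or earlier if the simulation becomes impossible. If no feasible output has been produced, the player outputs a fixed feasible point. Each group costs at least $\psi(1)$. By Markov's inequality, the simulation therefore agrees with a complete legitimate run except with probability $O(1/T)+o(1)$.

On the feasible set, $\Phi\le\sigma_1^2R^2\max_r\|M_r\|^2$, which has a bounded second moment. By Cauchy–Schwarz we can fix $T$, independently of $n$ and of the procedure, so that the player achieves
$$\mathbb E\Phi(\hat x)\le\mathbb E\min\Phi+2\varepsilon$$
for large $n$. The simulated groups have expected cost at most $\mathcal C+o(1)$, since their cost never exceeds $T\psi(L)$.

**Step 3: the progress required.** By Lemma 4(a) and (11), $\mathbb E\min\Phi\le\varepsilon/18+o(1)$. Suppose that numbers $\nu_r$ satisfy the inequality in (9). Using $D_r\le2\kappa_r$ and then Jensen's inequality, we get for large $n$
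$$3\ge\frac1{1152}\sum_r\frac{\alpha_r\kappa_r}{1+4\nu_r}\ge\frac{WR/\sqrt\varepsilon}{1152\sum_rw_r(1+4\nu_r)}.$$
Also $\sum_rw_r\le W/\sigma_q\le WR/(7000\sqrt\varepsilon)$. Therefore
$$\sum_rw_r\nu_r\ge\frac{WR}{30000\sqrt\varepsilon}. \tag{12}$$

**Step 4: case (a).** For $0\le r\le\log_2q$, set
$$\lambda_r=\sigma_{2^r},\qquad w_r=\psi(2^{r+1}-1)-\psi(2^r-1).$$
Let $E_r$ be $\lambda_r\Sigma^{-1}$ times the coordinate embedding of the blocks $j\in(2^{r-1},2^r]$. Then $K_r\ge n2^{r-1}$, and the three properties in Step 1 hold.

Consider a batch with $s\ge1$ queries. The weights with $2^r\le s$ sum to at most $\psi(2s)\le2\psi(s)$. For $2^r>s$, concavity gives $w_r\le2^r\psi(s)/s$. Since $\sum_r\iota_{r,t}\le ns$,
$$\sum_rw_r\min\Big\{1,\frac{\iota_{r,t}}{K_r}\Big\}\le2\psi(s)+\frac{2\psi(s)}{ns}\sum_r\iota_{r,t}\le4\psi(s).$$
Each group makes two batches, so $\sum_rw_r\nu_r\le8\mathcal C+o(1)$. Together with (12), this proves (a).

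**Step 5: case (b).** For $r=1,\dots,q$, set $\lambda_r=\sigma_r$, $w_r=\psi(r)-\psi(r-1)$ and $K_r=K=\lfloor n/(2q)\rfloor$. This fixes $\Sigma$, $g$ and $m$, and hence the code.

Choose $K$-dimensional subspaces $\mathcal X_1,\dots,\mathcal X_q$ of $\mathbb R^d$ in turn. We require that $\mathcal X_r$ be supported on the first $r$ blocks and annihilated by $G_1,\dots,G_{r-1}$. We also require that it be orthogonal to $\mathcal X_{r'}$ and $\Sigma^2\mathcal X_{r'}$ for all $r'<r$. This is possible because
$$rn-(r-1)n-2(r-1)K\ge K .$$
On $\mathcal X_r$ we have $\|\Sigma u\|\ge\sigma_r\|u\|$. So there is a contraction $E_r$ with range $\mathcal X_r$ such that $\Sigma E_r/\sigma_r$ is an isometry. The three properties in Step 1 follow.

A task at a processor $i<r$ needs no query to $M_r$, because $G_iE_r=0$. Apply Lemma 4(b) to $M_r$ alone, omitting such tasks and treating the other matrices as the player's randomness. The resulting $\nu_r$ is at most twice the expected number of groups with $\max I\ge r$. Hence $\sum_rw_r\nu_r\le2\mathcal C+o(1)$. Together with (12), this proves (b). ∎

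*Proof of Theorem 2.* Take as a group the tasks that finish in a round. It is determined by earlier answers, private randomness and the latencies.

In the random model we may assume $\theta(1)>0$, since otherwise $\|\sigma\|_\theta=0$. Apply Proposition 1(a) with $\psi=\theta$, and then Lemma 2(b).

In the adversarial model, always give processor $i$ the latency $\tau_i$. A round then lasts at least $\tau_{\max I}$, and Proposition 1(b) applies. ∎

### E. Proof of Corollary 2

Fix $\ell\le q$ with $\theta(\ell)>0$, and put $\Delta=\theta(\ell)/2$. By (2), every $t\le\Delta$ satisfies
$$\pi(t)\le\frac{\ell t}{L\Delta}\le\frac12 .$$

Call a task *fast* if it finishes within time $\Delta$ of its start. For any task, let $a$ be the time for which it would run if it never finished. This is independent of the task's own latency. Given $a$, the task is fast with probability at most $\ell\min\{a,\Delta\}/(L\Delta)$, while its expected running time is at least $\min\{a,\Delta\}/2$.

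The running times of all tasks sum to at most $L$ times the total duration $D$. So the expected number of fast tasks is at most $2\ell\,\mathbb ED/\Delta$.

Now form a procedure. Execute each fast task as a group of its own. At each positive multiple of $\Delta$, execute all running tasks as one group. No task is executed twice. Every finished task is then executed by the time its answer is needed.

With $\psi(s)=\min\{s,\ell\}$, the expected cost is at most $3\ell\,\mathbb ED/\Delta$. Since $\|\sigma\|_\psi=\sigma_1+\dots+\sigma_\ell$, Proposition 1(a) gives the stated bound.

For the consequences, note that
$$\|\sigma\|_\theta\le\sum_{r\le\log_2q}\theta(2^{r+1})\,\sigma_{2^r}\le2(1+\log_2q)\max_{\ell\le q}\theta(\ell)\sigma_\ell .$$
For shifted exponential latencies, the choices $\ell=1$ and $\ell=q$ give the two terms of (5). ∎

## References

[1] J. Zhu, Y. Pu, V. Gupta, C. Tomlin, and K. Ramchandran, "A sequential approximation framework for coded distributed optimization," arXiv:1710.09001, 2017.

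[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," arXiv:1512.02673, 2015.

[3] N. S. Ferdinand and S. C. Draper, "Anytime coding for distributed computation," in *Proc. Allerton Conference*, 2016.

[4] C. Karakus, Y. Sun, S. Diggavi, and W. Yin, "Straggler mitigation in distributed optimization through data encoding," arXiv:1711.04969, 2017.

[5] A. S. Avestimehr, S. M. Mousavi Kalan, and M. Soltanolkotabi, "Fundamental resource trade-offs for encoded distributed optimization," arXiv:1804.00217, 2018.

[6] S. Li, S. M. Mousavi Kalan, Q. Yu, M. Soltanolkotabi, and A. S. Avestimehr, "Polynomially coded regression: Optimal straggler mitigation via data encoding," arXiv:1805.09934, 2018.

[7] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] M. Simchowitz, "On the randomized complexity of minimizing a convex quadratic function," arXiv:1807.09386, 2018.

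[9] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," arXiv:1911.02212, 2019.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[12] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281, 2023.

[13] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[14] H. Jeong, A. Devulapalli, V. R. Cadambe, and F. P. Calmon, "$\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[15] S. Kiani and S. C. Draper, "Successive approximation coding for distributed matrix multiplication," arXiv:2201.03486, 2022.

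[16] Y. Zhang and L. Xiao, "Stochastic primal-dual coordinate method for regularized empirical risk minimization," *J. Mach. Learn. Res.*, 2017.

[17] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, 2018.

[18] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, "Even faster accelerated coordinate descent using non-uniform sampling," in *Proc. ICML*, 2016.

[19] P. Yue, L. Yang, C. Fang, and Z. Lin, "Zeroth-order optimization with weak dimension dependency," in *Proc. COLT*, 2023.

[20] U. Haagerup and P. de la Harpe, "The numerical radius of a nilpotent operator on a Hilbert space," *Proc. Amer. Math. Soc.*, 1992.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
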